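\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\ud}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\K}{\mathsf K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathcal D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{Soft-constrained Schr\"odinger Bridges Collapse at High Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
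The soft-constrained Schr\"odinger bridge for time series steers a reference diffusion towards a target law for $N$ observations, with a Kullback--Leibler penalty of weight $\beta$. We ask what it generates when the target is a diffusion with state-dependent volatility, observed more and more often on a fixed time interval. We show that the target is recovered if and only if $\beta/N\to\infty$. Throughout the range $1/N\ll\beta\ll N$, which includes every fixed penalty, the generated series collapses onto the states where the two volatilities agree best. For $\beta$ bounded away from zero we find the second term of the optimal cost, of order $\sqrt{\beta N}$, and the rule that selects among these states. Neither result needs the states to be isolated or nondegenerate, and both extend to general initial distributions. For fixed $\beta$, the histogram of the series around a nondegenerate selected state is asymptotically Gaussian, with width of order $N^{-1/4}$.
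\end{abstract}
\maketitle

\section{Introduction}

\subsection{Schr\"odinger Bridges for Time Series}
The Schr\"odinger bridge for time series \cite{HHP} is the least costly change of drift that gives a reference diffusion $X$ a prescribed joint law at $N$ observation times. Garg, Zhang and Zhou \cite{GZZ} replaced this constraint by a Kullback--Leibler (KL) penalty of weight $\beta$, and called the result the soft-constrained Schr\"odinger bridge (SSB). When $X_0$ is deterministic, the SSB generates a geometric mixture of the target law and the reference law. For fixed $N$, this mixture moves from the reference to the target as $\beta$ increases, so $\beta$ can serve as a regularization parameter.

A time series is often a record of a process in continuous time, and $N$ is then a choice made by the observer. One would hope that the amount of regularization is stable under this choice. This leads to our question: \emph{what does the SSB generate when the same target process is observed on finer and finer grids?}

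\subsection{Overview of This Work}
We take the target to be a diffusion $Y$ on $[0,T]$, and measure the local disagreement between the volatilities of $X$ and $Y$ by an explicit function $\Psi_\beta$ of the state. When these functions are not constant, Theorem~\ref{th:phase} gives the following answer.
\begin{center}\medskip
\begin{tabular}{ll}
\hline
Penalty & Generated series as $N\to\infty$\\
\hline
$\beta\ll 1/N$ & the reference $X$\\
$\beta\asymp 1/N$ & a Feynman--Kac tilt of $X$\\
$1/N\ll\beta\ll N$ & confined to the states where $\Psi_\beta$ is nearly minimal\\
$\beta\asymp N$ & a Feynman--Kac tilt of $Y$\\
$\beta\gg N$ & the target $Y$\\
\hline
\end{tabular}\medskip
\end{center}
In the middle range, the output resembles neither process. The reason is that a volatility mismatch is paid for at every observation, whereas holding the series where the mismatch is smallest requires only a change of drift, which is much cheaper.

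Our main result, Theorem~\ref{th:main}, describes this collapse. The series concentrates at those minimizers $z$ of $\Psi_\beta$ for which
\[
\rho(x_0,z)+T\omega(z)
\]
is smallest. Here $\rho$ is the cost of reaching $z$ from the initial state, and $\omega(z)$ is the cost per unit time of staying there. Both are explicit, and neither involves the drift of $X$ or of $Y$. The minimum is the coefficient of $\sqrt{\beta N/T}$ in the optimal cost.

Section~\ref{sec:problem} states the problem and the phase diagram. Section~\ref{sec:collapse} treats the collapsed regime, and Section~\ref{sec:general} allows a random initial state. Section~\ref{sec:examples} gives two examples. All proofs are in the Appendix.

\subsection{Related Literature}
The limit $\beta\to\infty$ with a fixed constraint is treated in \cite{GZZ}, and Ma, Tan and Xu \cite{MTX} obtained rates for a class of terminal penalties. For hard constraints, Pfohl, Gro{\ss}mann and Jahn \cite{PGJ} showed that a misspecified volatility produces a growing drift error on fine grids, while the law at the observation times remains correct. With a soft constraint, we find that this law fails as well.

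KL barycenters of diffusions with a common volatility were studied by Jaimungal and Pesenti \cite{JP}. Vecer \cite{Ve} considers different volatilities. He notes that the path-space objective is then infinite, and replaces the divergent part of the grid entropy by a transport cost. We keep the grid objective and determine the behavior of its minimizers.

The closest asymptotic results concern Gantert's specific relative entropy \cite{Ga}, the leading term of the KL divergence between two finely sampled diffusions. It was computed for scalar martingale diffusions by Backhoff-Veraguas and Unterberger \cite{BU}, and in general dimension by Benamou et al.\ \cite[Proposition~2]{BCHLV}. The optimal SSB cost is a R\'enyi divergence of order less than one. We show that its leading term is a minimum over states rather than an average along paths, and we find the next term. We know of no earlier version of this expansion or of the collapse.

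Several ideas in the proofs are borrowed. The quantities $\rho$ and $\omega$ are the Agmon distance and the harmonic ground state energy of semiclassical analysis \cite{HS,Si}. Selection within a manifold of minima by $\omega$ is the miniwell effect of Helffer and Sj\"ostrand \cite{HS2}, and our bound at degenerate minima is an analogue of Melin's inequality \cite{Me}. These results concern differential operators. We work directly with the one-step kernel of the SSB, using exponential test functions in the manner of Donsker and Varadhan \cite{DV}.

\section{Problem Formulation}\label{sec:problem}
Let $B$ be a $d$-dimensional Brownian motion. The reference and the target solve
\[
\ud X_t=b(X_t)\,\ud t+\ud B_t,\qquad \ud Y_t=m(Y_t)\,\ud t+a(Y_t)^{1/2}\,\ud B_t ,
\]
with a common initial law $\mu_0$ of finite second moment. A constant reference volatility $\sigma$ reduces to this case by rescaling space. The following assumption is in force throughout.

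\begin{assumption}\label{ass:smooth}
The functions $b,m,a$ are smooth and bounded, with bounded derivatives of all orders. The matrix $a(x)$ is symmetric and uniformly positive definite.
\end{assumption}

Fix $T>0$. Put $h=T/N$, $t_k=kh$ and $\mu_N=\Law(Y_{t_1},\dots,Y_{t_N})$. We state Problem~3 of \cite{GZZ} with the control energy written as a KL divergence, as in Remark~1 there.

\begin{problem}\label{problem}
Among laws $\mathsf Q$ of a continuous process $X^*$ with $X^*_0\sim\mu_0$, minimize
\[
\beta\,\KL\big(\Law(X^*_{t_1},\dots,X^*_{t_N}),\mu_N\big)+\KL(\mathsf Q,\Law(X)).
\]
\end{problem}

The objective is lower semicontinuous and strictly convex, and has weakly compact sublevel sets, so the minimizer exists and is unique. By the chain rule it follows bridges of $X$ between observations, and only its law on the grid has to be found. Write $V_N$ for the optimal cost, $Q_N$ for the optimal law of $(X^*_{t_1},\dots,X^*_{t_N})$, and
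\[
L_N=\frac1N\sum_{k=0}^{N-1}\delta_{X^*_{t_k}}
\]
for the histogram of the generated series. We let $\beta=\beta_N\in(0,\infty)$ depend on $N$, and set
\[
\alpha=\frac{\beta}{1+\beta},\qquad \theta=\frac1{1+\beta},\qquad \kappa=\sqrt{\alpha\theta/h}.
\]
Note that $\kappa\to\infty$ exactly when $1/N\ll\beta_N\ll N$.

Suppose that $\mu_0=\delta_{x_0}$, and let $f^{(N)}$ and $p^{(N)}$ be the joint densities of $Y$ and $X$ at $t_1,\dots,t_N$. As shown in \cite{GZZ},
\begin{equation}\label{eq:mixture}
Q_N\propto (f^{(N)})^\alpha (p^{(N)})^\theta,\qquad V_N=-(1+\beta)\log\int (f^{(N)})^\alpha (p^{(N)})^\theta .
\end{equation}
Thus $V_N$ is the R\'enyi divergence of order $\alpha$ between the two grid laws. Define
\begin{equation}\label{eq:Psi}
\Psi_\beta=\frac{\log\det(\alpha I+\theta a)-\theta\log\det a}{2\alpha\theta},\qquad S_\beta=(\alpha a^{-1}+\theta I)^{-1}.
\end{equation}
These functions of $x$ extend smoothly to $\alpha\in[0,1]$, with
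\[
\Psi_\infty=\tfrac12(\tr a-d-\log\det a),\qquad \Psi_0=\tfrac12(\tr a^{-1}-d+\log\det a).
\]
An eigenvalue $s$ of $a(x)$ contributes to $\Psi_\beta(x)$ a term that vanishes at $s=1$ and has derivative $(s-1)/\{2s(\alpha+\theta s)\}$. Hence $\Psi_\beta(x)\ge0$, with equality only if $a(x)=I$.

\begin{theorem}\label{th:phase}
Let $\mu_0=\delta_{x_0}$ and $\beta_N\to\beta_*\in[0,\infty]$.
\begin{enumerate}
\item[(i)] Suppose $\beta_*=\infty$ and $\kappa^2\to\lambda\in[0,\infty)$. Reweight the law of $Y$ by $\exp\{-\lambda\int_0^T\Psi_\infty(Y_t)\ud t\}$ and normalize. The total variation distance between the resulting grid law and $Q_N$ tends to zero.
\item[(ii)] If $\beta_*=0$ and $\kappa^2\to\lambda\in[0,\infty)$, the same holds with $X$ and $\Psi_0$ in place of $Y$ and $\Psi_\infty$.
\item[(iii)] If $\kappa\to\infty$, then $V_N=\alpha N(\inf\Psi_{\beta_*}+o(1))$ and $\E L_N(\Psi_{\beta_*})\to\inf\Psi_{\beta_*}$.
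\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\mu_0=\delta_{x_0}$, and suppose that none of the functions $\Psi_\beta$, $0\le\beta\le\infty$, is constant. The piecewise linear interpolation of the generated series converges in law to $Y$ if and only if $\beta_N/N\to\infty$. In that case $\|Q_N-\mu_N\|_{\mathrm{TV}}\to0$.
\end{corollary}

The proofs are in Appendix~\ref{app:main}. The hypothesis of the corollary holds if $a$ is not constant and either $d=1$ or $a(z)=I$ at some point $z$.

\begin{remark}
For fixed $\beta$ we have $V_N/N\to\alpha\inf\Psi_\beta$, and this tends to $\inf\Psi_\infty$ as $\beta\to\infty$. The hard bridge has cost per observation $T^{-1}\E\int_0^T\Psi_\infty(Y_t)\ud t$ in the limit \cite{BCHLV}. So the limits in $N$ and $\beta$ do not commute unless $\Psi_\infty$ is constant.
\end{remark}

\section{Solution in the Collapsed Regime}\label{sec:collapse}
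Theorem~\ref{th:phase} does not say which minimizer of the mismatch is chosen. It also does not give the order of the cost when the volatilities agree somewhere. Both questions are decided at the next order.

Let $\beta_N\to\beta_*$, and write
\[
W_N=\Psi_{\beta_N}-\inf\Psi_{\beta_N},\quad W=\Psi_{\beta_*}-\inf\Psi_{\beta_*},\quad S_N=S_{\beta_N},\quad S=S_{\beta_*},\quad \cM=\{W=0\}.
\]

\begin{assumption}\label{ass:well}
(a) $\beta_*\in(0,\infty]$ and $\beta_N=o(N)$. (b) $\liminf_{|x|\to\infty}W(x)>0$. (c) $W_N=0$ on $\cM$ for all large $N$.
\end{assumption}

By (b), $\cM$ is compact and nonempty. Part (c) is automatic if $\beta_N$ is constant, if $d=1$, or if $a(z)=I$ for some $z$. We assume nothing about the shape of $\cM$ or the rank of $H=\nabla^2W$ on it.

For a positive definite matrix $A$, put $|v|_A^2=v^\top Av$. The cost of travel is
\[
\rho(x,y)=\inf_\gamma\int_0^1\sqrt{2W(\gamma_s)}\,|\dot\gamma_s|_{S(\gamma_s)^{-1}}\,\ud s,
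\]
where $\gamma$ runs over smooth curves from $x$ to $y$. On $\cM$, define
\begin{equation}\label{eq:G}
G=S^{-1/2}(S^{1/2}HS^{1/2})^{1/2}S^{-1/2},\qquad \omega=\tfrac12\tr(SG),
\end{equation}
so that $GSG=H$. Finally, let
\[
U(x)=\min_{z\in\cM}\{\rho(x,z)+T\omega(z)\},
\]
and let $\cM(x)$ be the set of points at which this minimum is attained.

\begin{theorem}\label{th:main}
Let $\mu_0=\delta_{x_0}$, and let Assumption~\ref{ass:well} hold.
\begin{enumerate}
\item[(i)] The optimal cost satisfies
\[
V_N=\alpha N\min\Psi_{\beta_N}+\sqrt{\beta_NN/T}\,\big(U(x_0)+o(1)\big).
\]
\item[(ii)] For every open set $O\supset\cM(x_0)$, we have $L_N(O)\to1$ in probability.
\item[(iii)] If $\cM(x_0)=\{z\}$ and $H(z)$ is positive definite, then, weakly in probability,
\[
\widehat L_N:=\frac1N\sum_{k=0}^{N-1}\delta_{\sqrt\kappa\,(X^*_{t_k}-z)}\longrightarrow\mathcal N\big(0,(2G(z))^{-1}\big).
\]
\end{enumerate}
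\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The form of $U$ can be read from the one-step kernel of \eqref{eq:mixture}, which resembles that of a diffusion with covariance $S$ killed at rate $\kappa^2W$. Such a diffusion reaches $z$ alive with probability about $e^{-\kappa\rho(x_0,z)}$. It then survives there until time $T$ with probability about $e^{-\kappa T\omega(z)}$. The two exponents have the same order, so the selection depends on both $x_0$ and $T$.
\end{remark}

\section{Extension to General Initial Distributions}\label{sec:general}
For general $\mu_0$, formula \eqref{eq:mixture} is replaced by a Schr\"odinger system \cite{GZZ}. The limit can be found without solving it.

\begin{theorem}\label{th:general}
Let Assumption~\ref{ass:well} hold. For every $\mu_0$ with finite second moment,
\[
V_N=\alpha N\min\Psi_{\beta_N}+\sqrt{\beta_NN/T}\,\Big(\int U\,\ud\mu_0+o(1)\Big).
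\]
Moreover, $L_N\{y:\dist(y,\cM(X_0^*))>r\}\to0$ in probability for every $r>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

If $\cM$ is finite, the SSB therefore acts as a quantizer of its initial state. Its cells are the Voronoi cells of $\cM$ for the distance $\rho$, with additive weights $T\omega(z)$.

\section{Examples}\label{sec:examples}
In both examples $a=s^2I$, where the positive function $s$ takes the value $1$ and stays away from $1$ at infinity. Then $\cM=\{s=1\}$ and $\Psi_\beta=d\,(s-1)^2+O(|s-1|^3)$. Hence $\omega=\sqrt{d/2}\,|\nabla s|$ on $\cM$, for every $\beta$.

\begin{example}
Let $d=1$ and let $\cM$ be finite. For small $T$, the series settles at a point of $\cM$ nearest to $x_0$ in the distance $\rho$. For large $T$, it settles at a point of $\cM$ where $|s'|$ is smallest.

For a concrete case, take $s(x)=1+\frac12\tanh x$, $x_0=0$, $T=1$ and $\beta$ fixed. Whatever the drifts,
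\[
V_N\sim\sqrt{\beta N/8},
\]
and the histogram is asymptotically normal with mean $0$ and variance $(1+\beta)/\sqrt{2\beta N}$. The histograms of $X$ and $Y$ both have width of order one.

There is a consequence for testing. For $\beta=1$, the usual Hellinger bounds give $\frac12e^{-V_N}\le\int f^{(N)}\wedge p^{(N)}\le e^{-V_N/2}$. The smallest total error in testing $X$ against $Y$ from $N$ observations is therefore $\exp\{-\Theta(\sqrt N)\}$, although the KL divergence grows linearly in $N$.
\end{example}

\begin{example}
Let $d\ge2$, and let $\cM$ be a connected smooth hypersurface. Travel along $\cM$ is free, so $\rho(x_0,\cdot)$ is constant on $\cM$. The series concentrates on the points of $\cM$ where $|\nabla s|$ is smallest. If there is only one such point, it is selected for every $\mu_0$, every $T$ and every fixed $\beta$, even though the volatilities agree on the whole hypersurface.
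\end{example}

\section{Concluding Remarks}
For finely sampled data with state-dependent volatility, $\beta$ should be measured in units of $N$. The choice $\beta=N/(\lambda T)$ gives an amount of regularization that is stable under refinement of the grid, and Theorem~\ref{th:phase}(i) identifies its effect.

We have treated smooth, uniformly elliptic Markov targets, and our statements about collapse concern the histogram of the series. Uniform convergence of the paths, the second-order term when $\beta_N\to0$, and targets with a hidden volatility factor are not covered.

\appendix

\section{Auxiliary Results}\label{app:aux}
Put $\eps=\sqrt h$, $\tau=\kappa\eps$ and $\delta=\kappa h$. Then $\tau^2=\kappa\delta=\alpha\theta$, $\delta=\tau\eps\to0$ and $N\delta=\kappa T$. If $\beta_N\to\beta_*$, then $W_N\to W$ and $S_N\to S$ uniformly, together with all derivatives.

For processes started at $x$, let $f_\eps$ and $p_\eps$ be the densities of $(Y_h-x)/\eps$ and $(X_h-x)/\eps$. Let $f_0$ and $p_0$ be the densities of $\mathcal N(0,a(x))$ and $\mathcal N(0,I)$. We suppress $x$ from the notation and put $k_\eps=f_\eps^\alpha p_\eps^\theta$. By \eqref{eq:Psi}, $k_0$ is $e^{-\alpha\theta\Psi_\beta(x)}$ times the density of $\mathcal N(0,S_\beta(x))$. Define the kernel
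\[
K\varphi(x)=e^{\alpha\theta\inf\Psi_\beta}\int k_\eps(v)\varphi(x+\eps v)\,\ud v .
\]
Let $\K_x$ be the measure on sequences $(y_0,\dots,y_N)$ with $y_0=x$ and transition kernel $K$. Its mass is $Z_N(x)=K^N1(x)$. For $\mu_0=\delta_x$, \eqref{eq:mixture} says that the generated series has law $\K_x/Z_N(x)$, and that
\begin{equation}\label{eq:VZ}
V_N=\alpha N\inf\Psi_\beta-(1+\beta)\log Z_N(x).
\end{equation}
Under $\K_x$, $L_N$ denotes the histogram of $y_0,\dots,y_{N-1}$.

\begin{lemma}\label{lm:density}
The following bounds hold uniformly in $x\in\R^d$ and $0<\eps\le1$.
\begin{enumerate}
\item[(i)] Both $f_\eps(v)$ and $p_\eps(v)$ lie between $C^{-1}e^{-C|v|^2}$ and $Ce^{-|v|^2/C}$, and $\|f_\eps-f_0\|_\infty\le C\eps$.
\item[(ii)] $|p_\eps(v)/p_0(v)-1-\eps\,b(x)\cdot v|\le C\eps^2e^{C|v|}$.
\item[(iii)] There is an odd function $k'$, not depending on $\eps$, such that for all $A,\alpha_0>0$, uniformly in $\alpha\ge\alpha_0$,
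\[
\int|k'|e^{A|v|}\ud v\le C,\qquad\int|k_\eps-k_0-\eps k'|e^{A|v|}\ud v\le C\eps^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The two-sided estimates in (i) are the classical Gaussian bounds \cite{Ar}, rescaled. For the dependence on $\eps$ we follow \cite{Wa,Go}. For $|\eps|\le1$, let
\[
\ud Y^\eps_s=\eps\,m(x+\eps Y^\eps_s)\,\ud s+a(x+\eps Y^\eps_s)^{1/2}\ud B_s,\qquad Y^\eps_0=0 .
\]
The density of $Y^\eps_1$ is $f_\eps$, and we take this as the definition for $\eps<0$. Replacing $B$ by $-B$ gives $f_{-\eps}(v)=f_\eps(-v)$.

Under Assumption~\ref{ass:smooth}, $Y^\eps_1$ and its $\eps$-derivatives are bounded in every Malliavin--Sobolev norm, and its inverse Malliavin matrix is bounded in every $L^q$. These standard estimates \cite[Chapter~2]{Nu} use only the bounds in the assumption, so they are uniform in $x$ and $\eps$. Integration by parts \cite[Proposition~2.1.4]{Nu} has two consequences. First, all $\eps$-derivatives of the characteristic function decay faster than any power. So $f_\eps(v)$ is smooth in $(\eps,v)$ with bounded derivatives, which completes (i). Second, for $j=1,2$ and $\varphi\in C_c^\infty$, we have $\partial_\eps^j\E\varphi(Y_1^\eps)=\E[\varphi(Y_1^\eps)J_j]$ with $J_j$ bounded in every $L^q$. Hence $\partial_\eps^jf_\eps/f_\eps=\E[J_j\,|\,Y_1^\eps=\cdot\,]$, and
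\begin{equation}\label{eq:score}
\|\partial_\eps^jf_\eps/f_\eps\|_{L^q(f_\eps)}\le C_q,\qquad j=1,2,\quad q<\infty .
\end{equation}

For (ii), Girsanov's theorem gives $p_\eps(v)/p_0(v)=\E^ve^{\eps\Gamma}$, where
\[
\Gamma=\int_0^1b(x+\eps B_s)\cdot\ud B_s-\frac\eps2\int_0^1|b(x+\eps B_s)|^2\ud s
\]
and $B$ is a Brownian bridge from $0$ to $v$ under $\E^v$. The bridge has drift $(v-B_s)/(1-s)$. The integral of its norm is at most $|v|+\Xi$, where $\Xi=\int_0^1|B_s-sv|(1-s)^{-1}\ud s$. The law of $\Xi$ does not depend on $v$, and $\|\Xi\|_{L^q}\le C\sqrt q$ by Minkowski's inequality. Since $b$ is bounded and Lipschitz, we obtain
\[
\E^ve^{2|\Gamma|}\le Ce^{C|v|},\qquad|\E^v\Gamma-b(x)\cdot v|\le C\eps(1+|v|^2).
\]
Now use $|e^{\eps\Gamma}-1-\eps\Gamma|\le\eps^2e^{2|\Gamma|}$.

For (iii), put $w=1+|\partial_\eps^2f_\eps/f_\eps|+|\partial_\eps f_\eps/f_\eps|^2$, so that $|\partial_\eps^j(f_\eps^\alpha)|\le wf_\eps^\alpha$ for $j\le2$. By H\"older's inequality, \eqref{eq:score} and (i),
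\[
\int wf_\eps^\alpha p_0^\theta\,e^{A|v|}\ud v\le\big\|we^{A|v|}\big\|_{L^{1/\alpha}(f_\eps)}\le C .
\]
So the first-order Taylor expansion of $f_\eps^\alpha p_0^\theta$ in $\eps$ has remainder $O(\eps^2)$ in $L^1(e^{A|v|}\ud v)$, for every $A$. Also, (ii) and the inequality $0\le1+\theta(r-1)-r^\theta\le(r-1)^2$ for $r\ge0$ give
\[
(p_\eps/p_0)^\theta=1+\eps\theta\,b(x)\cdot v+O(\eps^2e^{C|v|}).
\]
Multiplying the two expansions proves (iii) with $k'=k_0\{\alpha\,\partial_\eps\log f_\eps|_{\eps=0}+\theta\,b(x)\cdot v\}$. This function is odd because $f_{-\eps}(v)=f_\eps(-v)$.
\end{proof}

For a Lipschitz function $\psi$, define $R\psi$ by
\begin{equation}\label{eq:R}
Ke^{-\kappa\psi}=e^{-\kappa\psi-\delta R\psi}.
\end{equation}

\begin{lemma}\label{lm:step}
Let $\kappa\to\infty$ and $\beta_N\to\beta_*$, and fix $A$. Uniformly in $x$ and over functions with $|\nabla\psi|,|\nabla^2\psi|\le A$ and $|\nabla^3\psi|\le A\sqrt\kappa$,
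\begin{equation}\label{eq:first}
R\psi=\kappa\big(W_N-\tfrac12|\nabla\psi|_{S_N}^2+o(1)\big).
\end{equation}
If $\beta_*>0$, then, with the same uniformity,
\begin{equation}\label{eq:second}
R\psi=\kappa\big(W_N-\tfrac12|\nabla\psi|_{S_N}^2\big)+\tfrac12\tr(S_N\nabla^2\psi)+O(|\nabla\psi(x)|)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $g=\nabla\psi(x)$, $M=\nabla^2\psi(x)$ and
\[
\Phi(v)=e^{-\kappa\{\psi(x+\eps v)-\psi(x)\}}=e^{-\tau g\cdot v-\Delta(v)}.
\]
Then $|\Delta|\le\min(2A|v|,A\delta|v|^2)$ and $\Delta=\frac\delta2v^\top Mv+O(\delta^{3/2}|v|^3)$. Therefore
\[
\Phi=e^{-\tau g\cdot v}\big(1-\tfrac\delta2v^\top Mv\big)+O(\delta^{3/2}e^{C|v|}),\qquad|\Phi-1|\le C(\tau|g|+\delta)e^{C|v|}.
\]
A Gaussian integration gives
\[
\int k_0\Phi=\exp\big\{-\tau^2\big(\Psi_\beta(x)-\tfrac12|g|_{S_N}^2\big)\big\}\big(1-\tfrac\delta2\tr(S_NM)+O(\delta|g|+\delta^{3/2})\big).
\]
Let $\beta_*>0$. Since $k'$ is odd, $\int k'\Phi=\int k'(\Phi-1)$. Lemma~\ref{lm:density}(iii) then gives
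\[
\int(k_\eps-k_0)\Phi=O(\delta|g|+\delta\eps+h).
\]
As $h=\delta/\kappa=o(\delta)$, taking logarithms proves \eqref{eq:second}, and hence \eqref{eq:first}.

Let $\beta_*=0$, so that $\tau^2\sim\alpha\to0$ and $\delta,h=o(\alpha)$. By Lemma~\ref{lm:density}(ii), the same calculation gives $\int p_\eps\Phi=1+\frac\alpha2|g|^2+o(\alpha)$. By Lemma~\ref{lm:density}(i), $|\log(f_\eps/p_\eps)|\le C(1+|v|^2)$. Dominated convergence now yields, uniformly,
\[
\frac1\alpha\int(k_\eps-p_\eps)\Phi=\int p_\eps\frac{(f_\eps/p_\eps)^\alpha-1}{\alpha}\,\Phi\longrightarrow\int p_0\log\frac{f_0}{p_0}=-\Psi_0(x).
\]
Since $S_N\to I$, this proves \eqref{eq:first}.
\end{proof}

The next lemma will let us separate the cost of travel from the cost of staying, for an arbitrary set $\cM$. Sharper results of this kind are known in weak KAM theory \cite{So,FFR}. In the smooth case, the usual induction for Sard's theorem suffices.

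\begin{lemma}\label{lm:sard}
Let $w\ge0$ be smooth on an open set $D\subset\R^n$, and let $u:D\to\R$. Suppose that for each compact subset of $D$ there is $C$ such that
$|u(\gamma_1)-u(\gamma_0)|\le C\int_0^1\sqrt{w(\gamma_s)}\,|\dot\gamma_s|\,\ud s$
for all smooth curves in that subset. Then $u(\{w=0\})$ is Lebesgue null.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $D_\infty$ be the set where $w$ and all its derivatives vanish. In a compact cube in $D$, Taylor's theorem gives $|u(x)-u(z)|\le C|x-z|^{n+1}$ whenever $z\in D_\infty$. Divide the cube into $j^n$ equal subcubes. Its intersection with $D_\infty$ then has an image of measure $O(j^nj^{-n-1})$. Hence $u(D_\infty)$ is null.

At any other zero of $w$, some partial derivative $w'$ of $w$ vanishes and has nonzero gradient. The hypersurfaces $\{w'=0,\nabla w'\ne0\}$ are covered by countably many smooth charts. In each chart, $w$ and $u$ satisfy the hypothesis in dimension $n-1$.
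\end{proof}

For $\eta>0$, put $H_\eta=H+\eta S^{-1}$, which is positive definite near $\cM$. Define $G_\eta$ there by \eqref{eq:G} with $H_\eta$ in place of $H$, so that $G_\eta SG_\eta=H_\eta$. Below, $C_0$ denotes constants that depend on neither $\eta$ nor $N$, while $c$ and $C$ may depend on $\eta$.

\begin{lemma}\label{lm:test}
Let Assumption~\ref{ass:well} hold, and fix $x_0$ and $\eta\in(0,1)$. For large $N$ there are smooth functions $\psi_0,\psi_1\ge0$ with the following properties. Their derivatives of orders one to three are bounded uniformly in $N$, and $\psi_1$ does not depend on $N$.
\begin{enumerate}
\item[(i)] $\frac12|\nabla(\psi_0-i\psi_1)|_{S_N}^2\le(1-c)W_N$ for $i=0,1$, with $c>0$ independent of $N$.
\item[(ii)] $\nabla\psi_1=0$ near $\cM$, $\psi_1(x_0)\le\eta$, and $\psi_1\ge\rho(x_0,\cdot)-C_0\eta$ on $\cM$.
\item[(iii)] $\psi_0\le\eta$. On $\cM$, $\nabla\psi_0=0$ and $|\nabla^2\psi_0-G|\le C_0\sqrt\eta$.
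\end{enumerate}
\end{lemma}

\begin{proof}
The function $u=\rho(x_0,\cdot)$ is Lipschitz, and $\frac12|\nabla u|_S^2\le W$ almost everywhere. By Lemma~\ref{lm:sard}, $u(\cM)$ lies in an open set $E\subset\R$ of measure less than $\eta$. Put
\[
\tilde u(x)=(1-\eta)\,\mathrm{Leb}\big([0,u(x)]\setminus E\big).
\]
This function is locally constant near $\cM$ and vanishes at $x_0$. It satisfies $\tilde u\ge(1-\eta)(u-\eta)$ and $\frac12|\nabla\tilde u|_S^2\le(1-\eta)^2W$ almost everywhere. Outside any neighborhood of $\cM$, $W$ is bounded away from zero. Moreover, $W$ and $S$ are uniformly continuous. A sufficiently fine mollification $\psi_1$ of $\tilde u$ therefore satisfies (ii), and $\frac12|\nabla\psi_1|_{S_N}^2\le(1-\eta)W_N$ for large $N$.

To construct $\psi_0$, work on $\{W<r\}$ with $r$ small and $N$ large, and set
\[
\nu=H_\eta^{-1}\nabla W_N,\qquad q=\tfrac12\nu^\top G_\eta\nu .
\]
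As $r\to0$ and $N\to\infty$, $\nu\to0$ uniformly on this set. We may thus assume that $\nabla^2W_N\preceq H_\eta(x)$ on the segment from $x$ to $x-\nu(x)$. Taylor's theorem gives
\begin{equation}\label{eq:newton}
0\le W_N(x-\nu)\le W_N(x)-\tfrac12\nu^\top H_\eta\nu .
\end{equation}
In particular, $q+|\nabla W_N|^2\le CW_N$. In the same limit, $\nabla q=(HH_\eta^{-1}+o(1))G_\eta\nu$. With $\widehat H=S^{1/2}HS^{1/2}$, we have
\[
S^{1/2}HH_\eta^{-1}S^{-1/2}=\widehat H(\widehat H+\eta I)^{-1}.
\]
On the compact set $\cM$, this matrix has norm strictly less than one. Since $|G_\eta\nu|_S^2=\nu^\top H_\eta\nu$, \eqref{eq:newton} shows that we can fix $r,c_1>0$ such that
\[
|\nabla q|_{S_N}\le(1-2c_1)\sqrt{2W_N}\qquad\text{on }\{W<r\},\text{ for large }N .
\]

Take a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one near zero and vanishes beyond some $r'<r/2$. For any $r'$, we can make $\sup_t|t\zeta'(t)|$ as small as we wish, by letting $\zeta$ vary slowly with $\log t$. Put $\psi_0=\zeta(W_N)q$, extended by zero. Because
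\[
|q\,\zeta'(W_N)\nabla W_N|_{S_N}\le C\,|W_N\zeta'(W_N)|\sqrt{W_N},
\]
we can arrange that $|\nabla\psi_0|_{S_N}\le(1-c_1)\sqrt{2W_N}$. For small $r'$, we also have $\psi_0\le\eta$, and $\psi_0$ and $\nabla\psi_1$ have disjoint supports. This proves (i).

By Assumption~\ref{ass:well}(c), $W_N=0$ and $\nu=0$ on $\cM$. So $\nabla\psi_0=0$ there, and uniformly on $\cM$,
\[
\nabla^2\psi_0\longrightarrow HH_\eta^{-1}G_\eta H_\eta^{-1}H=S^{-1/2}\widehat H^2(\widehat H+\eta I)^{-3/2}S^{-1/2}.
\]
Part (iii) follows from $0\le\sqrt t-t^2(t+\eta)^{-3/2}\le C_0\sqrt\eta$ for $t\ge0$.
\end{proof}

\section{Proofs for the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:phase}]
(i) Let $\ell=\log(f^{(N)}/p^{(N)})$, evaluated along $Y$. It is a sum of $N$ one-step terms. By Lemma~\ref{lm:density}(i)--(ii), these have bounded second moments. The conditional mean of the term starting at $t_k$, given the past, is $\Psi_\infty(Y_{t_k})+o(1)$ uniformly. Orthogonality of martingale differences gives $h\ell\to\int_0^T\Psi_\infty(Y_t)\ud t$ in $L^2$. Also $\theta/h\to\lambda$, and for $\theta\le1/2$,
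\[
\E e^{-2\theta\ell}=\int(f^{(N)})^{1-2\theta}(p^{(N)})^{2\theta}\le1 .
\]
So $e^{-\theta\ell}\to\exp\{-\lambda\int_0^T\Psi_\infty(Y_t)\ud t\}$ in $L^1$. The claim follows because $\ud Q_N/\ud\mu_N\propto e^{-\theta\ell}$.

(ii) Exchange $X$ with $Y$ and $\alpha$ with $\theta$ in this argument.

(iii) By \eqref{eq:R}, $\K_{x_0}[\exp\{\delta\sum_{k<N}(R0)(y_k)\}]=1$. With \eqref{eq:first}, this gives
\begin{equation}\label{eq:rough}
Z_N(x_0)\le\K_{x_0}\big[e^{\kappa^2TL_N(W)}\big]=e^{o(\kappa^2)}.
\end{equation}
Given $\eta>0$, choose $z$ with $W(z)<\eta$, and let $\psi(x)=M\sqrt{1+|x-z|^2}$. For large $M$, we have $W-\frac12|\nabla\psi|_S^2\le2\eta$ everywhere. Hence
\[
Z_N(x_0)\ge K^Ne^{-\kappa\psi}(x_0)\ge\exp\{-\kappa\psi(x_0)-\kappa^2T(2\eta+o(1))\}.
\]
Thus $\log Z_N(x_0)=o(\kappa^2)$. Since $(1+\beta)\kappa^2=\alpha/h$, the formula for $V_N$ follows from \eqref{eq:VZ}. Dividing \eqref{eq:rough} by $Z_N(x_0)$ and applying Jensen's inequality gives $\E L_N(W)\to0$.
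\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\beta_N/N\to\infty$, apply Theorem~\ref{th:phase}(i) with $\lambda=0$. Otherwise, some subsequence falls under (i) with $\lambda>0$, under (ii), or under (iii). By the support theorem, $Y$ has full support among continuous paths starting at $x_0$. In case (i), the weight is therefore not constant, and the limit is not the law of $Y$. In case (ii), the limit has quadratic variation $tI$, and $Y$ does not. In case (iii), convergence to $Y$ would imply $\E L_N(W)\to T^{-1}\E\int_0^TW(Y_t)\ud t>0$, a contradiction.
\end{proof}

From now on Assumption~\ref{ass:well} holds, and $x_N\to x_0$ is any convergent sequence of initial states. We prove matching lower and upper bounds at scale $\kappa$.

\begin{lemma}\label{lm:lower}
We have $\liminf\kappa^{-1}\log Z_N(x_N)\ge-U(x_0)$. For large $N$, we also have $|\log Z_N(x)|\le C\kappa(1+|x|)$ for all $x$.
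\end{lemma}

\begin{proof}
Fix $z\in\cM(x_0)$ and $\eta\in(0,1)$.

\emph{Staying at $z$.} Put $r=|x-z|_{G_\eta(z)}$ and $\psi_*(x)=g(r)$. Here $g$ is smooth, $g(r)=r^2/2$ near zero, $g'(r)\ge r$ on $[0,r_0]$, and $g'=M$ on $[r_0,\infty)$. Recall that $W_N$ and $\nabla W_N$ vanish at $z$, and that $G_\eta SG_\eta\succ H$ there. Choosing first $r_0$ small and then $M$ large, we get, for large $N$,
\[
W_N-\tfrac12|\nabla\psi_*|_{S_N}^2\le-c(r\wedge1)^2 .
\]
By \eqref{eq:second},
\[
R\psi_*\le-c\kappa(r\wedge1)^2+C(r\wedge1)+\tfrac12\tr(SG_\eta)(z)+o(1)\le\omega(z)+C_0\sqrt\eta+o(1).
\]
Since $\psi_*\ge0$, it follows that for $j\le N$,
\begin{equation}\label{eq:stay}
K^j1\ge K^je^{-\kappa\psi_*}\ge\exp\big\{-\kappa\big(\psi_*+T\omega(z)+C_0\sqrt\eta+o(1)\big)\big\}.
\end{equation}
Also, \eqref{eq:second} with $\psi=0$ gives $Z_N\le e^{o(\kappa)}$ uniformly. Together these prove the second assertion.

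\emph{Travelling to $z$.} If $x_0=z$, the first assertion follows from \eqref{eq:stay}. Otherwise, take a regular smooth curve that nearly attains $\rho(x_0,z)$. Parametrize it on an interval $[0,s_1]$ so that $\frac12|\dot\gamma|^2_{S^{-1}}-W(\gamma)$ is a small positive constant. We can then ensure that
\[
\int_0^{s_1}\Lambda(\gamma_s,s)\,\ud s\le\rho(x_0,z)+\eta,\qquad\text{where }\Lambda(x,s)=W(x)+\tfrac12|\dot\gamma_s|^2_{S(x)^{-1}} .
\]
Let $M_1$ be a Lipschitz constant for $\psi_*$ and for every $\Lambda(\cdot,s)$. For $\varsigma>0$, define
\[
\psi^s(x)=\int_s^{s_1}\Lambda(\gamma_t,t)\,\ud t+M_1(1+s_1-s)\sqrt{\varsigma^2+|x-\gamma_s|^2}.
\]
Using $-\frac12|p|_S^2\le p\cdot\dot\gamma_s+\frac12|\dot\gamma_s|_{S^{-1}}^2$ with $p=\nabla\psi^s$, we find
\[
\partial_s\psi^s+W-\tfrac12|\nabla\psi^s|_S^2\le\Lambda(x,s)-\Lambda(\gamma_s,s)-M_1|x-\gamma_s|\le0 .
\]
Since $\partial_s^2\psi^s$ is bounded, \eqref{eq:first} gives $Ke^{-\kappa\psi^{s+\delta}}\ge e^{-\kappa\psi^s-o(\kappa\delta)}$, uniformly in $x$ and $s$.

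Let $n=\lfloor s_1/\delta\rfloor$, which is $o(N)$. We have $\psi_*\le M_1|x-z|\le\psi^{n\delta}+O(\delta)$. Iterating the last inequality $n$ times gives $K^ne^{-\kappa\psi_*}\ge e^{-\kappa\psi^0-o(\kappa)}$. With \eqref{eq:stay} for $j=N-n$, this yields
\[
\limsup\,\big(-\kappa^{-1}\log Z_N(x_N)\big)\le\rho(x_0,z)+T\omega(z)+C_0\sqrt\eta+M_1(1+s_1)\varsigma .
\]
Let $\varsigma\to0$ and then $\eta\to0$.
\end{proof}

For $z\in\cM$ and $\chi\in C_c^\infty(\R^d)$, put $\xi(x)=\sqrt\kappa(x-z)$. With $S$ and $G$ evaluated at $z$, define
\[
\cL\chi(\xi)=\tfrac12\tr(S\nabla^2\chi)-(SG\xi)\cdot\nabla\chi,\qquad\cH\chi=\cL\chi+\tfrac12|\nabla\chi|_S^2 .
\]

\begin{lemma}\label{lm:upper}
Fix $z$ and $\chi$ as above. Let $F$ be bounded and continuous, with $F\le\rho(x_0,\cdot)+T\omega$ on $\cM$. For every $\eta\in(0,1)$ there is $c'>0$ such that, for large $N$,
\[
\K_{x_N}\Big[\exp\big\{\kappa L_N\big(F+c'\kappa W_N-T(\cH\chi)\circ\xi\big)\big\}\Big]\le e^{C_0\sqrt\eta\,\kappa}.
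\]
\end{lemma}

\begin{proof}
Take $\psi_0,\psi_1$ from Lemma~\ref{lm:test}, and put $\varphi_i=\psi_0-i\psi_1-\kappa^{-1}\chi\circ\xi$ for $i=0,1$. These functions satisfy the hypotheses of Lemma~\ref{lm:step}, and $|\nabla\varphi_i|\le C\sqrt{W_N}+o(1)$. On the support of $\chi\circ\xi$, we have $\nabla\psi_1=0$ for large $N$, and
\[
|\sqrt\kappa\,\nabla\psi_0-G(z)\xi|\le C_0\sqrt\eta+o(1).
\]
Expanding the square in \eqref{eq:second} therefore gives
\[
R\varphi_i\ge c\kappa W_N+\tfrac12\tr\big(S_N\nabla^2(\psi_0-i\psi_1)\big)-(\cH\chi)\circ\xi-C\sqrt{W_N}-C_0\sqrt\eta-o(1).
\]
Here $C\sqrt{W_N}\le\frac c3\kappa W_N+o(1)$. Furthermore, for large $N$,
\[
\psi_1+\tfrac T2\tr\big(S_N\nabla^2(\psi_0-i\psi_1)\big)+\tfrac{cT}3\kappa W_N\ge F-C_0\sqrt\eta\qquad\text{on }\R^d .
\]
Indeed, on a fixed neighborhood of $\cM$ this follows from Lemma~\ref{lm:test}(ii)--(iii) and equicontinuity. Outside that neighborhood, $\kappa W_N\to\infty$ uniformly. With $R_*=\min(R\varphi_0,R\varphi_1)$ and $c'=cT/3$, we conclude that
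\begin{equation}\label{eq:pointwise}
\psi_1+TR_*\ge F+c'\kappa W_N-T(\cH\chi)\circ\xi-C_0\sqrt\eta .
\end{equation}

By \eqref{eq:R}, $e^{\delta R_*}Ke^{-\kappa\varphi_i}\le e^{-\kappa\varphi_i}$. Fix $j<N$ and integrate backwards in time. Use $\varphi_0$ from step $N$ down to step $j$, and $\varphi_1=\varphi_0-\psi_1$ from there to step $0$. This gives
\[
\K_{x_N}\Big[\exp\Big\{\kappa\psi_1(y_j)+\delta\sum_{k<N}R_*(y_k)-\kappa\varphi_0(y_N)\Big\}\Big]\le e^{-\kappa\varphi_1(x_N)} .
\]
Both $\sup\varphi_0$ and $-\varphi_1(x_N)$ are at most $\eta+o(1)$. Averaging over $j$ and using the convexity of the exponential, we obtain
\[
\K_{x_N}\big[\exp\{\kappa L_N(\psi_1+TR_*)\}\big]\le e^{\kappa(2\eta+o(1))}.
\]
The lemma now follows from \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We allow the initial state to be $x_N\to x_0$, and write $U=U(x_0)$.

(i) Lemma~\ref{lm:upper} with $F\equiv U$ and $\chi=0$, together with Lemma~\ref{lm:lower}, gives $\kappa^{-1}\log Z_N(x_N)\to-U$. Now use \eqref{eq:VZ} and $(1+\beta)\kappa=\sqrt{\beta/h}$.

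Dividing the bound of Lemma~\ref{lm:upper} by $Z_N(x_N)$, we also find that the generated series satisfies, for large $N$,
\begin{equation}\label{eq:laplace}
\E\exp\big\{\kappa L_N\big(F-U+c'\kappa W_N-T(\cH\chi)\circ\xi\big)\big\}\le e^{C_0\sqrt\eta\,\kappa}.
\end{equation}

(ii) Let $g:\R^d\to[0,1]$ be continuous, equal to zero near $\cM(x_0)$ and to one outside $O$. By compactness, $F=U+\varsigma g$ is allowed in Lemma~\ref{lm:upper} for some $\varsigma>0$. Take $\chi=0$ in \eqref{eq:laplace} and apply Jensen's inequality. This gives $\limsup\varsigma\,\E L_N(g)\le C_0\sqrt\eta$, and $\eta$ is arbitrary.

(iii) Take $F\equiv U$, $\chi=0$ and a fixed $\eta$ in \eqref{eq:laplace}. Jensen's inequality shows that $\kappa\,\E L_N(W_N)$ is bounded. On a fixed neighborhood of $z$ we have $W_N(x)\ge c|x-z|^2$. With (ii), this gives
\[
\limsup\E\widehat L_N\{|\xi|>M\}\le CM^{-2}.
\]
So the random probability measures $\widehat L_N$ are tight.

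Next take $F\equiv U$ and any $\chi$. Since $\eta$ is arbitrary, \eqref{eq:laplace} and Markov's inequality show that, for each $\varsigma>0$, $\widehat L_N(\cH\chi)\ge-\varsigma$ with probability tending to one. Apply this to $\pm t\chi$ with $\varsigma=t^2$, where $t>0$. With probability tending to one,
\[
|\widehat L_N(\cL\chi)|\le t\big(1+\tfrac12\sup|\nabla\chi|_S^2\big).
\]
Hence $\widehat L_N(\cL\chi)\to0$ in probability.

Using a countable dense family of test functions, we see that any limit in law $\widehat L$ almost surely satisfies $\widehat L(\cL\chi)=0$ for all $\chi\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem~4.9.17]{EK}, a probability measure with this property is stationary for the diffusion generated by $\cL$. That diffusion is an Ornstein--Uhlenbeck process whose only stationary law is $\mathcal N(0,(2G(z))^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
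Put $u_N=-\kappa^{-1}\log K^{N-1}1$. The preceding proofs are unchanged if the chain has $N-1$ steps of length $h$. Since they allow any $x_N\to x_0$, they show that $u_N\to U$ locally uniformly. By Lemma~\ref{lm:lower}, $|u_N(x)|\le C(1+|x|)$. So if $\pi_N$ are laws on $\R^d\times\R^d$ with first marginal $\mu_0$, then
\begin{equation}\label{eq:cont}
\int|x'-x|^2\ud\pi_N\to0\quad\Longrightarrow\quad\int u_N(x')\,\ud\pi_N\to\int U\,\ud\mu_0 .
\end{equation}

Apply the chain rule at time $h$ to both divergences in Problem~\ref{problem}. Both $X$ and $Y$ are Markov. Making the future conditionally independent of $X_0^*$ given $X_h^*$ therefore leaves the penalty unchanged and can only decrease the other term. Given $(X_0^*,X_h^*)$, the optimal future is thus the SSB with $N-1$ steps started at $X^*_h$. By \eqref{eq:VZ}, $V_N-\alpha(N-1)\min\Psi_{\beta_N}$ equals
\begin{equation}\label{eq:reduced}
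\min_\pi\Big\{\KL(\pi,\Law(X_0,X_h))+\beta\,\KL(\pi',\Law(Y_h))+\sqrt{\beta/h}\int u_N\,\ud\pi'\Big\},
\end{equation}
where $\pi$ has first marginal $\mu_0$ and $\pi'$ is its second marginal.

For $\pi=\Law(Y_0,Y_h)$, the first term is bounded by Lemma~\ref{lm:density}(i), and the second is zero. With \eqref{eq:cont}, this proves the upper bound on $V_N$.

Let $\pi_N$ be the minimizer in \eqref{eq:reduced}. We have $u_N\ge-o(1)$ uniformly, as in the proof of Lemma~\ref{lm:lower}. The upper bound therefore implies
\[
\KL(\pi_N,\Law(X_0,X_h))=O(\sqrt{\beta/h}).
\]
By Lemma~\ref{lm:density}(i), $\E\exp(c|X_h-X_0|^2/h)\le C$ for some $c>0$. The variational formula for the KL divergence gives
\[
\int|x'-x|^2\ud\pi_N\le Ch\big(1+\sqrt{\beta/h}\big)\to0,
\]
because $\beta h\to0$. The lower bound on $V_N$ follows from \eqref{eq:cont} and the nonnegativity of the two divergences in \eqref{eq:reduced}.

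Finally, choose $r_N\to0$ such that $\pi_N\{|x'-x|\ge r_N\}\to0$. For the SSB with $N-1$ steps started at $x'$, let $g_N(x,x')$ be the expected fraction of observations at distance more than $r$ from $\cM(x)$. For each $x$, the proof of Theorem~\ref{th:main}(ii) gives $\sup_{|x'-x|<r_N}g_N(x,x')\to0$. Dominated convergence with respect to $\mu_0$ yields $\int g_N\,\ud\pi_N\to0$, which proves the last assertion.
\end{proof}

\end{document}
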